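\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Inn}{\lambda_{Inn}}
\newcommand{\Res}{\lambda_{Res}}

\title{Variance inflation of residuals and inefficiency of local estimators
for stationary marked Gibbs point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

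\begin{document}
\maketitle

\begin{abstract}
Least squares residuals are less variable than the errors they estimate. We ask
whether the same holds for a stationary marked Gibbs point process with finite
range, that is, whether the asymptotic variances introduced by Coeurjolly and
Lavancier satisfy $\Res\le\Inn$ for every test function. The supremum of
$\Res/\Inn$ equals the worst loss of efficiency of the estimator against
estimating equations of finite range. For a pairwise interaction fitted by
pseudolikelihood, this supremum is one if and only if the process is Poisson.
For the usual interactions, and outside a countable set of activities, it exceeds
one for every estimator based on test functions of finite range, so that none of
these estimators is optimal. Finally, the extreme case $\Inn=0<\Res$ is possible
if and only if the dimension is at least three. Neither mixing nor uniqueness of
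the Gibbs measure is assumed.
\end{abstract}

\section{Introduction}

Residuals for spatial point processes were introduced by Baddeley, Turner,
M{\o}ller and Hazelton \cite{BTMH}. Given a test function $h$, the
$h$-innovations compare the two sides of the Georgii--Nguyen--Zessin formula at
the true parameter, and the $h$-residuals do so at an estimated parameter.
Variance formulae are given in \cite{BMP,CR}. For stationary models, Coeurjolly
and Lavancier \cite{CL} proved that the normalized residuals of $J$ growing
quadrats are asymptotically Gaussian, with covariance matrix
\[
\Inn\,\mathrm{Id}+J^{-1}(\Res-\Inn)\,\mathbf 1\mathbf 1^T .
\]
Here $\Inn$ and $\Res$ are the variances per unit volume of the innovations and
of the residuals. They give sufficient conditions for these numbers to be
positive, and they observe that $\Res=0<\Inn$ may happen.

The present paper asks how the two numbers compare. \emph{Does fitting always
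reduce the variance, and if not, how large can $\Res/\Inn$ be?} When
$\Res\le\Inn$, distinct quadrats are negatively correlated, as multinomial counts
are, and a diagnostic calibrated with the variance of the innovations is
conservative. This is the classical effect of substituting an efficient
estimator \cite{Pierce}. We first check that the supremum $\kappa$ of
$\Res/\Inn$ is exactly the largest factor by which another estimator built on
test functions of finite range can reduce the variance of the one in use. We call
such estimators \emph{local}. The question is therefore whether a local estimator
can be optimal.

The standard example is the maximum pseudolikelihood estimator (MPLE). Its
efficiency has been computed for particular lattice models \cite{Besag,GK}. For
point processes, the comparisons known to us rely on simulations
\cite{Diggle,CGKW}. The closest work is that of Coeurjolly, Guan, Khanmohammadi
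and Waagepetersen \cite{CGKW}. They ask whether the MPLE is optimal among
Takacs--Fiksel estimators, write down the equation for an optimal test function,
solve it numerically after discarding one term, and observe a gain in
simulations. We obtain three results.

\begin{itemize}
\item For pairwise interactions, the MPLE has $\kappa=1$ if and only if the
process is Poisson. At every other parameter value, an explicit test function has
$\Res>\Inn$, and explicit test functions improve on the MPLE
(Theorem~\ref{thm-mple} and Corollary~\ref{cor-pair}).
\item For the usual interactions, outside a countable set of activities, the
stationary form of the optimality equation of \cite{CGKW} has no solution of
finite range. Every local estimator then inflates some residuals and is improved
by another one (Theorem~\ref{thm-all}). Exceptional activities do exist for some
models.
\item If $d\le2$, then $\Inn=0$ implies $\Res=0$, and every local estimator has a
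positive-definite covariance matrix. Both statements fail in each dimension
$d\ge3$ (Theorem~\ref{thm-dim}).
\end{itemize}

The proofs borrow three classical ideas from other fields: the convolution
theorem of Titchmarsh \cite{Tit}, the complex zeros of partition functions
\cite{YL}, and the Mermin--Wagner argument \cite{MW}.

Section~\ref{sec-back} fixes the setting, and Section~\ref{sec-kappa} relates
$\kappa$ to efficiency. The three theorems are stated in Section~\ref{sec-main}
and applied in Section~\ref{sec-ex}. Their proofs are gathered in
Section~\ref{sec-proofs}. The Gibbs measure needed when $d\ge3$ is constructed in
Appendix~\ref{app}.

\section{Background on marked Gibbs point processes and residuals}\label{sec-back}

\subsection{General notation}

The mark space $\M$ is a standard Borel space with a probability measure $Q$, and
$\mu$ is the product of the Lebesgue measure on $\R^d$ and $Q$. Marked points are
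denoted by $x,y,w$, and $t^m$ is the point with location $t$ and mark $m$.
Expressions such as $x\in B$ or $x-y$ refer to locations, and so does the
lexicographic order $\prec$. We write $\cB(x,R)$ for the closed Euclidean ball,
$B\oplus R$ for the $R$-neighborhood of $B$, and $\tau_t$ for the translation by
$-t$. The observation windows $\Lambda_n$ are cubes increasing to $\R^d$.

A configuration $\varphi$ is a locally finite set of marked points with distinct
locations, and $\varphi_B$ is its restriction to $B$. Finite configurations carry
the measure $\nu=\sum_{n\ge0}\mu^{\otimes n}/n!$, which has an atom at
$\emptyset$. Its restriction to configurations in $B$ is $\nu_B$. We set
$\nabla_xF(\varphi)=F(\varphi\cup x)-F(\varphi)$.

All functions are assumed measurable. A function $F(\varphi)$ is \emph{local} if,
for some bounded $B$ and some $C$, it depends only on $\varphi_B$ and
$|F(\varphi)|\le Ce^{C|\varphi_B|}$. A function $h(x,\varphi)$ is \emph{tame},
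with range $R$, if for some $C$
\begin{equation}\label{tame}
h(x,\varphi)=h(x,\varphi_{\cB(x,R)}),\qquad
|h(x,\varphi)|\le Ce^{C|\varphi_{\cB(x,R)}|}.
\end{equation}
The space $\cT$ of \emph{test functions} consists of the translation invariant
tame functions. Their range is finite but arbitrary.

\subsection{Marked Gibbs point processes}

We consider exponential families, with energy
\[
V(\varphi;\theta)=\sum_{\emptyset\ne\eta\subset\varphi}
\big(\psi_0(\eta)+\theta^T\boldsymbol\psi(\eta)\big).
\]
The potentials $\psi_0$ and $\boldsymbol\psi$ take values in $\R\cup\{+\infty\}$
and $\R^p$, and $\psi_0$ is finite on singletons. A configuration is
\emph{feasible} if $\psi_0$ is finite on all its finite subsets. The true
parameter is $\theta^\star$. The local sufficient statistics and the conditional
intensity are
\[
\bv(x,\varphi)=\sum_{\eta\subset\varphi}\boldsymbol\psi(\eta\cup x),\qquad
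\lambda(x,\varphi)=\exp\Big(-\sum_{\eta\subset\varphi}\psi_0(\eta\cup x)
-\theta^{\star T}\bv(x,\varphi)\Big).
\]
The following assumption is in force throughout.

\begin{itemize}
\item[\textbf{[Mod]}] The potentials are translation invariant and vanish on sets
of diameter larger than $D$. The functions $\lambda,v_1,\dots,v_p$ belong to
$\cT$, and $\lambda(x,\varphi)\le K$ for all feasible $\varphi$. No nontrivial
linear combination of the $v_j$ vanishes a.e.
\end{itemize}
For test functions, ``a.e.'' means for $\mu\otimes\nu$-almost all $(x,\varphi)$
such that $\varphi\cup x$ is feasible. Ranges are always chosen with $R\ge D$.

For $\eta=\{x_1,\dots,x_n\}$, let
$\lambda(\eta,\varphi)=\prod_i\lambda(x_i,\varphi\cup\{x_1,\dots,x_{i-1}\})$. The
observed process $\Phi$ has as its law any stationary Gibbs measure $P$. This
means that $\Phi$ is stationary and feasible and that, for bounded $B$, the law
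of $\Phi_B$ given $\Phi_{B^c}$ has a $\nu_B$-density proportional to
$\lambda(\cdot,\Phi_{B^c})$.

This density is at most $K^{|\eta|}$, so local functions have moments of all
orders. The set $(B\oplus D)\setminus B$ contains no point with positive
probability, so the law of $\Phi_B$ is equivalent to the restriction of $\nu_B$
to feasible configurations. Consequently the form
\[
\langle g,h\rangle=\E\int (gh\lambda)(0^m,\Phi)\,Q(dm),\qquad g,h\in\cT,
\]
satisfies $\langle h,h\rangle=0$ if and only if $h=0$ a.e.

\subsection{Innovations, residuals and local estimators}

If $h$ is tame and vanishes for $x$ outside a bounded set, let
\[
I(\varphi;h)=\int h(x,\varphi)\lambda(x,\varphi)\,\mu(dx)
-\sum_{x\in\varphi}h(x,\varphi\setminus x),
\]
and write $I(h)$ when $\varphi$ is understood. The Georgii--Nguyen--Zessin
formula \cite{NZ} gives, for local $F$,
\begin{equation}\label{dual}
\E\big(F(\Phi)\,I(h)\big)
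=-\E\int h(x,\Phi)\,\nabla_xF(\Phi)\,\lambda(x,\Phi)\,\mu(dx).
\end{equation}
The innovations of $h\in\cT$ are $I_\Lambda(h)=I(\mathbf 1_\Lambda h)$. We set
\[
\Gamma(g,h)=\lim_{n\to\infty}
\frac{\E\big(I_{\Lambda_n}(g)I_{\Lambda_n}(h)\big)}{|\Lambda_n|},\qquad
\Inn(h)=\Gamma(h,h),\qquad \cE(h)=\langle h,\bv\rangle\in\R^p .
\]
The limit exists by Proposition~\ref{prop-cov} below. Both bilinear forms are
applied to vectors entrywise.

\begin{definition}
An \emph{influence function} is a vector $\bu\in\cT^p$ with
$\langle\bu,\bv^T\rangle=\mathrm{Id}$. An estimator is \emph{local} if, for some
influence function $\bu$,
\[
\widehat\theta_n-\theta^\star
=|\Lambda_n|^{-1}I_{\Lambda_n}(\bu)+o_P(|\Lambda_n|^{-1/2}).
\]
Its covariance matrix and the variance of its $h$-residuals are
\[
\Sigma(\bu)=\Gamma(\bu,\bu^T),\qquad \Res(h)=\Inn\big(h-\cE(h)^T\bu\big).
\]
\end{definition}

These are the quantities $\Inn$ and $\Res$ of \cite{CL}, where the residuals are
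shown to equal $I_{\Lambda_n}(h-\cE(h)^T\bu)$ up to $o_P(|\Lambda_n|^{1/2})$. For
ergodic $P$, and under the regularity conditions of \cite{CL,CDDL}, they are
variances of Gaussian limits. In that setting the MPLE is local, with
\[
\bu_{PL}=\langle\bv,\bv^T\rangle^{-1}\bv .
\]
So is the Takacs--Fiksel estimator based on $\mathbf h\in\cT^q$, with
$\bu=(AA^T)^{-1}A\mathbf h$, provided that $A=\langle\bv,\mathbf h^T\rangle$ has
rank $p$. Every influence function is of this form, with $\mathbf h=\bu$. Our
statements concern $\Inn$, $\Res$ and $\Sigma$ as defined above, and the proofs
do not use these limit theorems.

\section{The inflation factor}\label{sec-kappa}

\subsection{Covariance of the innovations}

For $h\in\cT$ with range $R$, define
\begin{equation}\label{defW}
\cW h(x,\varphi)=h(x,\varphi)+\sum_{y\in\varphi}\nabla_xh(y,\varphi\setminus y)
-\int\nabla_x(h\lambda)(y,\varphi)\,\mu(dy).
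\end{equation}
Then $\cW h\in\cT$ has range $2R$, and $\cW h(x,\cdot)=-\nabla_xI_\Lambda(h)$
whenever $\cB(x,R)\subset\Lambda$. The operator $\cW$ depends on $\lambda$ but
not on the choice of $P$. It is the Witten Laplacian of the process, as used in
\cite{Witten}, when it acts on gradients. Part (a) below is a compact stationary
form of the covariance formula of \cite{BMP,CR}.

\begin{proposition}\label{prop-cov}
Let $g,h\in\cT$.
\begin{itemize}
\item[(a)] $\Gamma(g,h)=\langle g,\cW h\rangle$.
\item[(b)] $\Inn(h)=0$ if and only if $\cW h=0$ a.e. In particular, $h=0$ a.e.\
implies $\cW h=0$ a.e.
\item[(c)] Suppose that $h(x,\varphi)=\sum_{\eta\subset\varphi}\psi(\eta\cup x)$,
where $\psi$ is real, translation invariant, and zero on sets of large diameter.
Then $\Inn(h)=0$ only if $h=0$ a.e. In particular $\Sigma(\bu_{PL})>0$.
\end{itemize}
\end{proposition}

Part (b) replaces the sufficient condition \textbf{[PD]} of \cite{CL} by a
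necessary and sufficient one. The next result shows that conditionally centered
local estimating functions are innovations up to edge effects. Nothing is
therefore gained by allowing, for instance, block pseudolikelihood scores with a
fixed block size.

\begin{proposition}\label{prop-rep}
Let $Y$ be a local function with $\E(Y|\Phi_{B^c})=0$ for some bounded $B$. There
is $h\in\cT$ such that
\[
\E\Big(\int_{\Lambda_n}Y(\tau_t\Phi)\,dt-I_{\Lambda_n}(h)\Big)^2=o(|\Lambda_n|)
\quad\text{and}\quad
\cW h(x,\cdot)=-\int_{\R^d}\nabla_x(Y\circ\tau_t)\,dt\ \text{ a.e.}
\]
\end{proposition}

\subsection{Inflation and efficiency}

The \emph{inflation factor} $\kappa(\bu)$ is the smallest constant such that
$\Res(h)\le\kappa(\bu)\Inn(h)$ for all $h\in\cT$. It is $+\infty$ if there is no
such constant.

\begin{proposition}\label{prop-kappa}
Let $\bu$ be an influence function with $\Sigma(\bu)>0$.
\begin{itemize}
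\item[(a)] $\kappa(\bu)$ is also the smallest constant such that
$\Sigma(\bu)\le\kappa(\bu)\Sigma(\bu')$ for all influence functions $\bu'$. In
particular $\kappa(\bu)\ge1$.
\item[(b)] $\kappa(\bu)=1$ if and only if each $\cW u_j$ is a.e.\ a linear
combination of $v_1,\dots,v_p$. In this case $\cW\bu=\Sigma(\bu)\bv$ a.e.
\end{itemize}
\end{proposition}

Part (a) is an instance of Kato's identity $\|\Pi\|=\|\mathrm{Id}-\Pi\|$ for
oblique projections, see \cite{Szyld}. The equation in (b) is the usual
optimality criterion for estimating functions \cite{Heyde}. Up to normalization,
it is the stationary form of equation (2.6) in \cite{CGKW}.

\begin{remark}\label{rem-explicit}
The failure of (b) is constructive. Let
$\bk=\cW\bu-\langle\cW\bu,\bv^T\rangle\langle\bv,\bv^T\rangle^{-1}\bv$. Then
$\cE(k_j)=0$ and $\Gamma(\bu,\bk^T)=\langle\bk,\bk^T\rangle$. If $\kappa(\bu)>1$,
some $k_j$ is not a.e.\ zero, and
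\[
h=k_j-\frac{\langle k_j,k_j\rangle}{\Sigma(\bu)_{jj}}\,u_j
\qquad\text{satisfies}\qquad
\Res(h)-\Inn(h)=\frac{\langle k_j,k_j\rangle^2}{\Sigma(\bu)_{jj}}>0 .
\]
Subtracting from $\bu$ its $\Gamma$-orthogonal projection on the span of the
$k_j$ gives an influence function $\bu'$ with $\Sigma(\bu')\le\Sigma(\bu)$ and
$\Sigma(\bu')\ne\Sigma(\bu)$.
\end{remark}

\section{Main results}\label{sec-main}

The first two theorems require the activity to be one of the parameters.
\begin{itemize}
\item[\textbf{[Act]}] Possibly after a linear change of parameter, $v_1\equiv1$.
\end{itemize}
The activity is then $z=e^{-\theta_1^\star}$.

\subsection{The maximum pseudolikelihood estimator}

Let $\alpha(x)=\lambda(x,\emptyset)$, which is positive and depends only on the
mark. The Mayer function $f(x,y)=\lambda(x,\{y\})/\alpha(x)-1$ is symmetric in
$(x,y)$. We assume that, in some direction, the range of the interaction is
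attained by pairs.

\begin{itemize}
\item[\textbf{[Pair]}] There are a unit vector $e$ and $r>0$ such that
\begin{itemize}
\item[(i)] $\nabla_y\lambda(x,\cdot)=0$ whenever $|e\cdot(y-x)|>r$;
\item[(ii)] for each $s<r$, $f$ is not almost everywhere zero on
$\{e\cdot(y-x)>s\}$;
\item[(iii)] $f(0^m,t^{m'})=f(0^m,(-t)^{m'})$ for all $t,m,m'$.
\end{itemize}
\end{itemize}
Condition (iii) is automatic for unmarked models.

\begin{theorem}\label{thm-mple}
Under \textbf{[Mod]}, \textbf{[Act]} and \textbf{[Pair]}, $\kappa(\bu_{PL})>1$
for every stationary Gibbs measure.
\end{theorem}

The pseudolikelihood score is obtained by applying the generator of a
birth-and-death process to the sufficient statistics \cite{Bad00}. Optimality
would make their span invariant under this generator, up to constants. We show
instead that each application of the generator to the number of points lengthens
the range by $r$.

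\subsection{Arbitrary local estimators}

For $L>8D$, the potentials define an energy on the torus
$\mathbb T_L=\R^d/L\Z^d$. Let $P^L$ be the law on configurations of $\mathbb T_L$
with $\nu$-density proportional to $e^{-V(\cdot;\theta^\star)}$.

\begin{itemize}
\item[\textbf{[NP]}] There are arbitrarily large $L$ for which the total number
of points under $P^L$ does not have a Poisson distribution.
\end{itemize}
Neither \textbf{[Mod]} nor \textbf{[NP]} depends on $z$.

\begin{theorem}\label{thm-all}
Assume \textbf{[Mod]}, \textbf{[Act]} and \textbf{[NP]}, and fix
$\theta_2^\star,\dots,\theta_p^\star$. The set $\mathcal Z$ of activities for
which the equation $\cW h=1$ a.e.\ has a solution $h\in\cT$ is at most countable.
If $z\notin\mathcal Z$, then $\kappa(\bu)>1$ for every stationary Gibbs measure
and every influence function with $\Sigma(\bu)>0$.
\end{theorem}

In the opposite direction, say that $\Phi$ is \emph{finitely dependent} if its
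restrictions to two sets are independent as soon as their distance exceeds some
constant.

\begin{proposition}\label{prop-fd}
If $\Phi$ is finitely dependent, there is an influence function with
$\Sigma(\bu)>0$ and $\kappa(\bu)=1$.
\end{proposition}

We use this in Section~\ref{sec-sharp} to show that Theorem~\ref{thm-all} needs
both \textbf{[NP]} and an exceptional set.

\subsection{Degenerate innovations}

\begin{theorem}\label{thm-dim}
\begin{itemize}
\item[(a)] Let $d\le2$. Under \textbf{[Mod]}, $\Inn(h)=0$ implies $\cE(h)=0$,
hence $\Res(h)=0$. Moreover $\Sigma(\bu)>0$ for every influence function.
\item[(b)] Let $d\ge3$. There are a pairwise interaction satisfying
\textbf{[Mod]}, an ergodic Gibbs measure and $h\in\cT$ such that, for the MPLE,
$\Inn(h)=0<\Res(h)$. In this model some influence function has a singular
covariance matrix.
\end{itemize}
\end{theorem}

Thus, on the line and in the plane, the condition $\Sigma(\bu)>0$ can be deleted
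from Proposition~\ref{prop-kappa} and Theorem~\ref{thm-all}.

\section{Application to classical models}\label{sec-ex}

\subsection{Assumptions \textbf{[Pair]} and \textbf{[NP]}}

Let $A_n(L)$ be the integral of $e^{-V}$ over $n$-tuples of marked points of
$\mathbb T_L$. The number of points under $P^L$ is Poisson if and only if
$A_n(L)=A_1(L)^n$ for all $n$. Hence \textbf{[NP]} holds in both of the following
cases.
\begin{itemize}
\item[(N1)] On each large torus, $V(\varphi)/|\varphi|\to\infty$ as
$|\varphi|\to\infty$. Indeed $A_n(L)^{1/n}\to0$. This covers hard cores and
superstable interactions.
\item[(N2)] The process is not Poisson, and $\lambda(x,\varphi)-\alpha(x)$ has a
constant sign on feasible $\varphi$. Indeed $e^{-V}$ is then always on the same
side of $\prod_i\alpha(x_i)$, and strictly so on a set of positive measure. This
covers the area-interaction and Geyer saturation processes.
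\end{itemize}

\begin{corollary}\label{cor-pair}
Consider a pairwise interaction with finitely many types, satisfying
\textbf{[Mod]} and \textbf{[Pair]}(iii), with one activity parameter for each
type. Then $\kappa(\bu_{PL})=1$ if and only if $f=0$ almost everywhere, that is,
if and only if $\Phi$ is Poisson. If $\Phi$ is not Poisson, and if there is a
single type or $f\le0$, then \textbf{[NP]} holds as well.
\end{corollary}

\begin{proof}
Changing $\psi_0$ on a null set of pairs affects none of the quantities involved.
Suppose that $f$ is not a.e.\ zero. Fix $e$, and let $r>0$ be the essential
supremum of $|e\cdot(y-x)|$ on $\{f\ne0\}$. After such a change \textbf{[Pair]}
holds, and Theorem~\ref{thm-mple} applies.

Suppose that $f=0$, so that $\lambda=\alpha$. Write
$v_j(x,\varphi)=a(x)+\sum_{y\in\varphi}c(x,y)$ with $c$ symmetric. By
\eqref{defW},
\[
\cW v_j(x,\varphi)=2v_j(x,\varphi)-a(x)-\int c(x,y)\alpha(y)\,\mu(dy).
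\]
The last two terms depend only on the type of $x$, so
Proposition~\ref{prop-kappa}(b) gives $\kappa(\bu_{PL})=1$.

For the last assertion, the case $f\le0$ a.e.\ is (N2). Otherwise there is one
type, and $f(0,t)\ge\varepsilon>0$ on a set $A$ of positive volume. As
$\lambda\le K$, a feasible configuration has at most $n_1$ points in each
translate of $A$, for some $n_1$. Integrating over the translates gives
$|\varphi|\le n_1L^d/|A|$ on $\mathbb T_L$, and (N1) holds.
\end{proof}

The corollary covers the Strauss, hard core and multi-Strauss processes. Geyer's
triplet process satisfies \textbf{[Pair]} when its pair coefficient is not zero.

For the area-interaction process, $V=\theta_1|\varphi|+\theta_2S(\varphi)$, where
$S(\varphi)$ is the volume covered by the balls $\cB(x,\rho)$, $x\in\varphi$.
Here the MPLE is \emph{never} optimal. If $\theta_2^\star\ne0$, \textbf{[Pair]}
holds with $r=2\rho$. Let $\theta_2^\star=0$. Denote by $s_0$ the volume of one
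ball and by $S_1(\varphi)$ the volume covered exactly once. Then \eqref{defW}
gives $\cW v_2=\nabla(S_1+zs_0S)$, so optimality requires $S_1=a|\varphi|+bS$ for
some constants $a,b$. Configurations of one or two points force $a=-s_0$ and
$b=2$. For three nearly coincident points this would make $S_1$ negative.

\subsection{Sharpness of Theorem~\ref{thm-all}}\label{sec-sharp}

Take two types with $Q$ uniform, and two independent Poisson processes of
intensity $1/2$. Keep all the points of type 1. Delete the points of type 2 lying
in the union $U$ of the balls of radius $\rho$ around the points of type 1. By
the Mecke formula, the result is a Gibbs process with
\[
\lambda(t^2,\varphi)=\mathbf 1\{t\notin U\},\qquad
\lambda(t^1,\varphi)=\mathbf 1\{\text{no point of type 2 in }\cB(t,\rho)\}\,
e^{|\cB(t,\rho)\setminus U|/2}.
\]
Embed it in the family with $p=1$ and $v_1\equiv1$. Then \textbf{[Mod]} and (N2)
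hold, and the process is finitely dependent. By Proposition~\ref{prop-fd},
$\mathcal Z$ is not empty.

Next, take Poisson locations of intensity $z$, and a bounded nonconstant function
$\ell$ with $\int e^{-\ell}dQ=1$. Given the locations, draw the marks
independently, from $e^{-\ell}dQ$ at points having no neighbor within distance
$\rho$, and from $Q$ elsewhere. This non-Poisson process is Gibbs and satisfies
\textbf{[Mod]}, with energy
$\theta_1|\varphi|+\sum_{x\text{ isolated}}\ell(m_x)$. It is finitely dependent
for every $z$. Hence \textbf{[NP]} cannot be replaced by the assumption that
$\Phi$ is not Poisson.

\begin{remark}
We do not know whether $\mathcal Z$ is empty for the Strauss process, although
Theorem~\ref{thm-mple} settles the MPLE at every activity. We also do not give a
numerical lower bound on $\kappa-1$. Remark~\ref{rem-explicit} expresses one
through expectations of local functions.
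\end{remark}

\section{Proofs}\label{sec-proofs}

\subsection{An identity on the torus}

Let $h\in\cT$ have range $R$, and let $L>8R$. The balls of radius $2R$ of
$\mathbb T_L$ are Euclidean, so $\lambda$, $h$ and $\cW h$ are defined on the
torus. Let $I^L(\varphi;h)$ be the innovation over the whole torus. Formula
\eqref{dual} holds under $P^L$, and $\nabla_xI^L(h)=-\cW h(x,\cdot)$ for every
$x$.

\begin{lemma}\label{lem-torus}
Suppose that $\cW h=c$ a.e., for a constant $c$, and let
$a=\int(h\lambda)(0^m,\emptyset)\,Q(dm)$. Then, for all $L>8R$,
$I^L(\varphi;h)=aL^d-c|\varphi|$ for $P^L$-almost every $\varphi$.
\end{lemma}

\begin{proof}
The value at $\emptyset$ is $aL^d$. Subsets of a feasible configuration are
feasible. So, for almost every feasible $(x_1,\dots,x_n)$, we have
$\cW h(x_i,\{x_1,\dots,x_{i-1}\})=c$ for all $i$. It remains to insert the points
one at a time.
\end{proof}

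\subsection{Proof of Proposition~\ref{prop-cov}}

Let $h$ satisfy \eqref{tame} and vanish for $x$ outside a bounded set $A$. Then
$-\nabla_xI(h)$ is given by the right-hand side of \eqref{defW}. Together with
\eqref{dual}, this yields
\begin{equation}\label{bound}
|\nabla_xI(\varphi;h)|\le C'e^{C'|\varphi_{\cB(x,2R)}|},\qquad
\E\big(I(h)^2\big)\le C'|A|,
\end{equation}
where $C'$ depends only on $C$, $R$ and the model.

(a) Apply \eqref{dual} to $\mathbf 1_{\Lambda_n}g$ and $F=I_{\Lambda_n}(h)$. By
stationarity, each location whose $R$-ball lies in $\Lambda_n$ contributes
$\langle g,\cW h\rangle$. By \eqref{bound}, the other locations contribute
$o(|\Lambda_n|)$ in total.

(b) The form $\Gamma$ is symmetric and nonnegative. If $\Gamma(h,h)=0$, the
Cauchy--Schwarz inequality gives $\langle\cW h,\cW h\rangle=\Gamma(\cW h,h)=0$.
Conversely, if $h$ or $\cW h$ vanishes a.e., then $\Gamma(h,h)=0$ by (a).

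(c) Suppose that $\Inn(h)=0$. By (b) and Lemma~\ref{lem-torus}, $I^L(h)$ is
$P^L$-a.s.\ constant for large $L$. It is centered, hence zero. On the torus
$h=\nabla G$, with $G(\varphi)=\sum_{\emptyset\neq\eta\subset\varphi}\psi(\eta)$,
and $G$ grows at most exponentially because $h$ is tame. Formula \eqref{dual}
with $F=G$ shows that $\int h^2\lambda\,d\mu$ has mean zero under $P^L$. Thus
$h=0$ a.e. \qed

\subsection{Proof of Propositions~\ref{prop-rep} and~\ref{prop-fd}}

We reveal the points of $B$ in order, as in a martingale representation. Let
$B'\supset B\oplus D$ be a bounded set such that $Y$ depends only on
$\varphi_{B'}$. Let $B(\varphi)$ be the set of locations in $B$ which follow all
points of $\varphi_B$ for $\prec$. If $\varphi_{B'}$ is feasible, put
\[
H(\varphi)=\int Y(\varphi\cup\eta)\,\lambda(\eta,\varphi)\,\nu_{B(\varphi)}(d\eta),
\]
and put $H(\varphi)=0$ otherwise. Since $\lambda(\eta,\varphi)\le K^{|\eta|}$,
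the function $H$ is local. Splitting the integral according to the first point of
$\eta$ gives, for feasible $\varphi$,
\[
H(\varphi)=Y(\varphi)+\int_{B(\varphi)}\lambda(x,\varphi)H(\varphi\cup x)\,\mu(dx).
\]
Let $k(x,\varphi)=-\mathbf 1\{x\in B(\varphi)\}H(\varphi\cup x)$. The integral in
$I(\varphi;k)$ equals $Y-H$. Only the last point of $\varphi_B$ contributes to
the sum, which equals $-H\,\mathbf 1\{\varphi_B\ne\emptyset\}$. Therefore
$I(k)=Y-H\,\mathbf 1\{\varphi_B=\emptyset\}$. But $H(\Phi_{B^c})$ is a multiple
of $\E(Y|\Phi_{B^c})=0$, so $I(k)=Y$ almost surely.

Set $h(x,\varphi)=\int_{\R^d}k(\tau_tx,\tau_t\varphi)\,dt$, and let $h_n$ be the
same integral over $\Lambda_n$. Then $h\in\cT$, and
$\int_{\Lambda_n}Y(\tau_t\Phi)\,dt=I(h_n)$ almost surely. The functions
$h_n-\mathbf 1_{\Lambda_n}h$ are tame uniformly in $n$, and vanish beyond a fixed
distance from $\partial\Lambda_n$. The first claim of Proposition~\ref{prop-rep}
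follows from \eqref{bound}. Using it and \eqref{dual} as in the proof of
Proposition~\ref{prop-cov}(a), we get for all $g\in\cT$
\[
\langle g,\cW h\rangle
=\lim_n|\Lambda_n|^{-1}\E\Big(I_{\Lambda_n}(g)\int_{\Lambda_n}Y(\tau_t\Phi)\,dt\Big)
=-\Big\langle g,\int\nabla(Y\circ\tau_t)\,dt\Big\rangle .
\]
The last integral belongs to $\cT$, and the second claim follows.

For Proposition~\ref{prop-fd}, consider the vector of local functions
\begin{equation}\label{defF}
\mathbf F(\varphi)=\sum_{x\in\varphi_{[0,1)^d}}\bv(x,\{y\in\varphi:\ y\prec x\}).
\end{equation}
It is the sum of $\boldsymbol\psi(\eta)$ over the $\eta\subset\varphi$ whose last
point lies in $[0,1)^d$. Hence
\begin{equation}\label{Fv}
\int_{\R^d}\nabla_x(\mathbf F\circ\tau_t)\,dt=\bv(x,\cdot).
\end{equation}
If $\Phi$ is finitely dependent, Proposition~\ref{prop-rep} applies to the
components of $\E(\mathbf F)-\mathbf F$, with $B$ large. It provides
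$\mathbf g\in\cT^p$ with $\cW\mathbf g=\bv$ a.e. The matrix
$A=\Gamma(\mathbf g,\mathbf g^T)=\langle\mathbf g,\bv^T\rangle$ is
positive-definite by Proposition~\ref{prop-cov}(b) and \textbf{[Mod]}. So
$\bu=A^{-1}\mathbf g$ is an influence function with $\Sigma(\bu)=A^{-1}$, and
$\kappa(\bu)=1$ by Proposition~\ref{prop-kappa}(b). \qed

\subsection{Proof of Proposition~\ref{prop-kappa}}

Write $\|h\|^2=\Gamma(h,h)$. Let $\mathcal U$ be the span of the $u_j$, and
$\mathcal K=\{k\in\cT:\ \cE(k)=0\}$. Each $h\in\cT$ is uniquely written $h=g+k$,
with $g=\cE(h)^T\bu\in\mathcal U$ and $k\in\mathcal K$. Then $\Res(h)=\|k\|^2$.

The seminorm does not vanish on $\mathcal K$. Indeed, some nontrivial combination
of the $p+1$ functions $|\{y\in\varphi:\ D+j<|x-y|\le D+j+1\}|$, $0\le j\le p$,
lies in $\mathcal K$, and its seminorm is positive by
Proposition~\ref{prop-cov}(c). We may thus define
\[
c=\sup\{\Gamma(g,k):\ g\in\mathcal U,\ k\in\mathcal K,\ \|g\|=\|k\|=1\}\in[0,1].
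\]
For all $g\in\mathcal U$ and $k\in\mathcal K$,
\[
\|g+k\|^2\ge\|g\|^2+\|k\|^2-2c\|g\|\|k\|\ge(1-c^2)\max(\|g\|^2,\|k\|^2).
\]
If $\|g\|=\|k\|=1$ and $\Gamma(g,k)=c'$, then
$\|k-c'g\|^2=\|g-c'k\|^2=1-c'^2$. Hence $(1-c^2)^{-1}$ is the best constant in
each of the two inequalities
\[
\|k\|^2\le\kappa\|g+k\|^2,\qquad \|g\|^2\le\kappa\|g+k\|^2 .
\]
The first one defines $\kappa(\bu)$. The second one reads
$a^T\Sigma(\bu)a\le\kappa\|h\|^2$ whenever $\cE(h)=a$. For $a\ne0$, these $h$ are
exactly the functions $a^T\bu'$, where $\bu'$ is an influence function: take
$\bu'=\bu+a\,(h-a^T\bu)/(a^Ta)$. This proves (a).

Next, $\kappa(\bu)=1$ means $c=0$, that is, $\langle k,\cW u_j\rangle=0$ for all
$j$ and all $k$ with $\langle k,\bv\rangle=0$. This holds if $\cW\bu=A\bv$ a.e.\
for a matrix $A$. Conversely, it forces the vector $\bk$ of
Remark~\ref{rem-explicit} to vanish a.e., because
$\langle k_j,k_j\rangle=\langle k_j,\cW u_j\rangle$. Finally, $\cW\bu=A\bv$ gives
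$\Sigma(\bu)=\langle\cW\bu,\bu^T\rangle=A$. \qed

\subsection{Proof of Theorem~\ref{thm-mple}}

Let $b(x,y)=\sqrt{\alpha(x)\alpha(y)}\,f(x,y)$. This kernel is symmetric,
translation invariant and of finite range. It is bounded by $K$, because
$\alpha(x)$ and $\alpha(x)(1+f(x,y))$ lie in $[0,K]$. Let $b^{*1}=b$ and
$b^{*(n+1)}(y,w)=\int b^{*n}(y,x)b(x,w)\,\mu(dx)$.

The next lemma is a marked version of Titchmarsh's theorem for convolution
powers. We follow the classical proof, with self-adjointness to handle the marks.

\begin{lemma}\label{lem-tit}
For $n\ge1$ and $s<r$, $b^{*n}(y,w)$ is not almost everywhere zero on
$\{e\cdot(w-y)>ns\}$.
\end{lemma}

\begin{proof}
Put $b_t(m,m')=b(0^m,t^{m'})$. By symmetry and \textbf{[Pair]}(iii),
$b_t(m,m')=b_{-t}(m',m)=b_t(m',m)$. For $\zeta\in\R^d$, the operator $T(\zeta)$
on $L^2(Q)$ with kernel $\int\exp(\zeta\cdot t)\,b_t\,dt$ is therefore bounded
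and self-adjoint. Its $n$th power is the same transform of $b^{*n}$. If the
conclusion fails, then for fixed $\zeta$ and all $\sigma\ge0$,
\begin{equation}\label{opbound}
\|T(\zeta+\sigma e)\|=\|T(\zeta+\sigma e)^n\|^{1/n}\le C_\zeta\exp(\sigma s).
\end{equation}
For measurable $A,A'\subset\M$, let $\beta(t)=\int_{A\times A'}b_t\,dQ^{\otimes2}$.
This function is bounded with bounded support. Define
\[
F(\sigma)=\int_{\{e\cdot t>s\}}
\exp\big(\zeta\cdot t+\sigma(e\cdot t-s)\big)\beta(t)\,dt,\qquad\sigma\in\mathbb C .
\]
Then $F$ is entire of exponential type and bounded on
$\{\mathrm{Re}\,\sigma\le0\}$. It is also bounded on $[0,\infty)$. Indeed, the
same integral over $\R^d$ is bounded there by \eqref{opbound}, and the integral
over $\{e\cdot t\le s\}$ is plainly bounded.

By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $F$ is
bounded, hence constant. It tends to $0$ as $\sigma\to-\infty$, so $F(0)=0$. As
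$\zeta$ is arbitrary, $\beta=0$ a.e.\ on $\{e\cdot t>s\}$. Letting $A$ and $A'$
run through a countable generating algebra contradicts \textbf{[Pair]}(ii).
\end{proof}

Let $h_k=\cW^k1$. On finite configurations, set $G_0(\varphi)=|\varphi|$ and
\begin{equation}\label{defG}
G_{k+1}(\varphi)=\sum_{x\in\varphi}h_k(x,\varphi\setminus x)
-\int\big((h_k\lambda)(x,\varphi)-(h_k\lambda)(x,\emptyset)\big)\mu(dx).
\end{equation}
By \eqref{defW}, $h_k(x,\cdot)=\nabla_xG_k$. Put
$q_k(y,w;\varphi)=\nabla_y\nabla_wG_k(\varphi)$ and
$\delta(y,w)=|e\cdot(w-y)|$.

\begin{lemma}\label{lem-range}
For all $k\ge1$ and all finite $\varphi$, feasible or not,
\begin{align}
q_k(y,w;\varphi)&=0&&\text{if }\delta(y,w)>(k+1)r,\label{qA}\\
\sqrt{\alpha(y)\alpha(w)}\;q_k(y,w;\emptyset)&=-(-2)^{k-1}\,b^{*(k+1)}(y,w)
&&\text{if }\delta(y,w)>kr.\label{qB}
\end{align}
\end{lemma}

\begin{proof}
We have $q_1(y,w;\varphi)=-\int\nabla_y\nabla_w\lambda(x,\varphi)\,\mu(dx)$. If
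$\delta(y,w)>2r$, the integrand vanishes by \textbf{[Pair]}(i), which gives
\eqref{qA} for $k=1$. The definition of $\lambda$ implies
\[
\lambda(x,\{y,w\})\,\lambda(w,\{y\})=\lambda(w,\{x,y\})\,\lambda(x,\{y\}).
\]
If $\delta(y,w)>r$, the point $y$ may be removed from both factors
$\lambda(w,\cdot)$. Thus
$\lambda(x,\{y,w\})=\alpha(x)(1+f(x,y))(1+f(x,w))$, and
$\nabla_y\nabla_w\lambda(x,\emptyset)=\alpha(x)f(x,y)f(x,w)$. This gives
\eqref{qB} for $k=1$.

Assume both statements for some $k\ge1$, and let $\delta(y,w)>(k+1)r$. Applying
$\nabla_y\nabla_w$ to the sum in \eqref{defG} yields
\[
2q_k(y,w;\varphi)+\sum_{x\in\varphi}\nabla_xq_k(y,w;\varphi\setminus x),
\]
which is zero by \eqref{qA}. In the integral,
$\nabla_y\nabla_wh_k(x,\cdot)=\nabla_xq_k(y,w;\cdot)=0$, and
$\nabla_y\nabla_w\lambda(x,\cdot)=0$ since $\delta(y,w)>2r$. Only the cross terms
of the product remain:
\[
q_{k+1}(y,w;\varphi)=-\int\big(q_k(y,x;\varphi)\,\nabla_w\lambda(x,\varphi)
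+q_k(w,x;\varphi)\,\nabla_y\lambda(x,\varphi)\big)\mu(dx).
\]
The first term vanishes unless $\delta(x,w)\le r$, and then
$\delta(y,x)\ge\delta(y,w)-r>kr$. The second term is symmetric. If
$\delta(y,w)>(k+2)r$, both vanish by \eqref{qA}. If $\varphi=\emptyset$, we may
insert \eqref{qB} and $\nabla_w\lambda(x,\emptyset)=\alpha(x)f(x,w)$. After
multiplication by $\sqrt{\alpha(y)\alpha(w)}$, each of the two terms integrates
to $-(-2)^{k-1}b^{*(k+2)}(y,w)$. This proves both statements for $k+1$.
\end{proof}

Suppose now that $\kappa(\bu_{PL})=1$. By Propositions~\ref{prop-cov}(c)
and~\ref{prop-kappa}(b), $\cW$ maps the span of the $v_j$ into itself, up to
a.e.\ equality. This span contains $1$, and $\cW$ respects a.e.\ equality by
Proposition~\ref{prop-cov}(b). So every $h_k$ coincides a.e.\ with a function of
range $D$.

Choose $k\ge1$ with $kr\ge D$. Pairs with $\delta(y,w)>kr$ are feasible. For
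almost all of them,
\[
q_k(y,w;\emptyset)=h_k(y,\{w\})-h_k(y,\emptyset)=0 .
\]
By \eqref{qB}, this contradicts Lemma~\ref{lem-tit} with $n=k+1$ and
$s=kr/(k+1)$. \qed

\subsection{Proof of Theorem~\ref{thm-all}}

Let $Z_L(z)=\sum_{n\ge0}A_n(L)z^n/n!$ be the partition function of
$\mathbb T_L$, where $A_n(L)$ is computed at activity $1$. By \textbf{[Mod]},
$A_n(L)\le(CL^d)^n$ for some $C$. So $Z_L$ is an entire function of exponential
type, with $Z_L(0)=1$.

Let $z\in\mathcal Z$, and let $h$ be a solution with range $R(z)$. Since $I^L(h)$
is centered under $P^L$, Lemma~\ref{lem-torus} gives the mean number of points
exactly:
\begin{equation}\label{exact}
z\,\frac{Z_L'(z)}{Z_L(z)}=a(z)\,L^d\qquad\text{for all real }L>8R(z),
\end{equation}
where $a(z)$ does not depend on $L$.

Suppose that $\mathcal Z$ is uncountable. For some integer $R$, uncountably many
$z\in\mathcal Z$ then have $R(z)\le R$. By \eqref{exact} and the identity
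theorem, for all $L,L'>8R$,
\[
L^{-d}\,Z_L'/Z_L=(L')^{-d}\,Z_{L'}'/Z_{L'}
\]
as meromorphic functions on $\mathbb C$. Comparing residues, a zero of $Z_L$ with
multiplicity $j\ge1$ is a zero of $Z_{L'}$ with multiplicity $j(L'/L)^d$. This
number cannot be an integer for every real $L'>8R$. Hence $Z_L$ has no zero. By
Hadamard's factorization theorem, $Z_L(z)=\exp(A_1(L)z)$. The number of points
under $P^L$ is thus Poisson for all $L>8R$, contrary to \textbf{[NP]}.

Finally, let $\Sigma(\bu)>0$ and $\kappa(\bu)=1$. By
Proposition~\ref{prop-kappa}(b), the first component $h$ of
$\Sigma(\bu)^{-1}\bu$ satisfies $\cW h=v_1=1$ a.e., so $z\in\mathcal Z$. \qed

\subsection{Proof of Theorem~\ref{thm-dim}}

(a) Let $h$ have range $R$ and $\Inn(h)=0$. For $j\in\Z^d$, put
$X_j=I_{j+[0,1)^d}(h)$ and $\gamma_j=\E(X_0X_j)=\gamma_{-j}$. By \eqref{dual},
$\gamma_j=0$ when $|j|>R':=R+\sqrt d$. Hence $\sum_j\gamma_j=\Inn(h)=0$. For
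finitely supported $\chi:\Z^d\to\R$, it follows that
\begin{equation}\label{dirichlet}
\E\Big(\sum_j\chi_jX_j\Big)^2=-\frac12\sum_{i,j}\gamma_{i-j}(\chi_i-\chi_j)^2
\le\gamma_0\sum_{|i-j|\le R'}(\chi_i-\chi_j)^2 .
\end{equation}
As in the Mermin--Wagner argument, we use a logarithmic cutoff,
\[
\chi_j=\min\Big(1,\Big(2-\frac{\log(1+|j|)}{\log n}\Big)_+\Big).
\]
The right-hand side of \eqref{dirichlet} is at most
$C(\log n)^{-2}\sum_{|j|\le n^2+R'}(1+|j|)^{-2}$, which tends to $0$ when
$d\le2$.

On the other hand, $\chi_j=1$ for $|j|\le n-1$. Let $\mathbf F$ be given by
\eqref{defF}. For large $n$, \eqref{dual}, stationarity and \eqref{Fv} give
\[
\E\Big(\mathbf F(\Phi)\sum_j\chi_jX_j\Big)
=-\E\int(h\lambda)(x,\Phi)\,\nabla_x\mathbf F(\Phi)\,\mu(dx)=-\cE(h).
\]
By the Cauchy--Schwarz inequality, $\cE(h)=0$, and so $\Res(h)=\Inn(h)=0$. For
$h=a^T\bu$ we have $\cE(h)=a$. Thus $a^T\Sigma(\bu)a=0$ forces $a=0$.

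(b) Let $\M=\R/2\pi\Z$, with $Q$ uniform, and let $D=6\sqrt d$. Forbid pairs of
points at distance less than $1$, and otherwise set
\begin{equation}\label{rotor}
V(\varphi;\theta)=\theta_1|\varphi|
-\theta_2\sum_{\{x,y\}\subset\varphi,\ |x-y|\le D}\cos(m_x-m_y)
+\theta_3\sum_{x\in\varphi}\sin m_x .
\end{equation}
Take $\theta^\star=(-\log z,\beta,0)$ with $\beta>0$. A feasible configuration
has at most $n_0=n_0(d)$ points in a ball of radius $D$, so \textbf{[Mod]} holds.
Consider
\[
h(t^m,\varphi)=\sum_{y\in\varphi_{\cB(t,D)}}\sin(m-m_y).
\]
Then $h\lambda=-\beta^{-1}\partial_m\lambda$, whose integral over the mark is
zero for every $\varphi$. The integral in \eqref{defW} therefore vanishes, and
the two other terms cancel because the sine is odd. Hence $\cW h=0$ and
$\Inn(h)=0$. However, an integration by parts in $m$ and \eqref{dual} give
\[
\cE(h)_3=\frac1\beta\,\E\int\cos m\;\lambda(0^m,\Phi)\,Q(dm)
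=\frac1\beta\,\E\sum_{x\in\Phi_{[0,1)^d}}\cos m_x .
\]
By Lemma~\ref{lem-mag} below, this is positive for suitable $z$, $\beta$ and
ergodic $P$. Since $h$ is $\Gamma$-orthogonal to $\cT$,
\[
\Res(h)=\cE(h)^T\,\Sigma(\bu_{PL})\,\cE(h)>0
\]
by Proposition~\ref{prop-cov}(c). Finally, let $a=\cE(h)$. As in the proof of
Proposition~\ref{prop-kappa}, $h=a^T\bu'$ for some influence function $\bu'$, and
$a^T\Sigma(\bu')a=0$. \qed

\appendix

\section{A magnetized Gibbs measure}\label{app}

Orientational order in fluids of plane rotators has been obtained by comparison
with lattice models in \cite{RZ}. We give a short comparison of this kind for
\eqref{rotor}, based on two known results.

On a finite graph, the $XY$ model has density proportional to
$\exp(\beta\sum\cos(m_i-m_j))$, where the sum runs over the edges. By Ginibre's
inequalities \cite{Gin}, the mean of $\cos(m_i-m_j)$ is nonnegative and does not
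decrease when edges are added.

For a box $\Delta\subset\Z^d$ and $\omega\in\{0,1\}^\Delta$, let
$c_\Delta(i,j;\omega)$ be this mean for the graph on $\Delta$ which joins the
nearest neighbors at which $\omega=1$. Dario and Garban \cite[Theorem 1.1]{DG}
prove that, for $d\ge3$, there are $\beta>0$, $p_0<1$ and $c_0>0$ such that, for
independent Bernoulli variables $\omega_i$ with parameter $p_0$,
\begin{equation}\label{DG}
\lim_{\Delta\uparrow\Z^d}\E_{p_0}\big(c_\Delta(i,j;\omega)\big)\ge c_0
\qquad\text{for all }i,j\in\Z^d .
\end{equation}

\begin{lemma}\label{lem-mag}
Let $d\ge3$. For this $\beta$ and $z$ large, the model \eqref{rotor} with
$\theta^\star=(-\log z,\beta,0)$ has an ergodic Gibbs measure such that
$\E\sum_{x\in\Phi_{[0,1)^d}}\cos m_x>0$.
\end{lemma}

\begin{proof}
Let $L$ be a large multiple of $3$, and divide $\mathbb T_L$ into the cells
$C_i=3i+[0,3)^d$. Let $\omega_i$ indicate that $C_i$ contains a point, and let
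$M_i=\sum_{x\in\varphi_{C_i}}(\cos m_x,\sin m_x)$.

Given the configuration outside $C_i$, a single point in the central unit cube of
$C_i$ has weight at least $ze^{-\beta n_0}$. The conditional probability of
$\omega_i=0$ is thus at most $(1+ze^{-\beta n_0})^{-1}$, which is less than
$1-p_0$ for large $z$. So $\omega$ stochastically dominates the Bernoulli field
with parameter $p_0$.

Given the locations, the marks follow the $XY$ model on the graph joining points
within distance $D$. Points in adjacent cells are joined. Fix a box $\Delta$ and
$i\ne j$ in $\Delta$. Keep one point in each occupied cell of $\Delta$, and keep
only the edges between kept points in adjacent cells. By Ginibre's inequalities,
the conditional mean of $M_i\cdot M_j$ is at least $c_\Delta(i,j;\omega)$. This
quantity increases with $\omega$. For $L$ large, the mean of $M_i\cdot M_j$ under
$P^L$ is therefore at least $\E_{p_0}(c_\Delta(i,j;\omega))$.

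The local densities of the $P^L$ are bounded by $K^{|\eta|}$. By weak compactness
and diagonal extraction, the means of all local functions converge along a
subsequence to their means under some law $P'$. Stationarity, feasibility and the
conditional densities are expressed through local functions, so $P'$ is a
stationary Gibbs measure. By \eqref{DG}, the mean of $M_i\cdot M_j$ under $P'$ is
at least $c_0$ for all $i\ne j$.

By the mean ergodic theorem, the conditional expectation of $M_0$ given the
translation invariant $\sigma$-field has second moment at least $c_0$. Almost all
ergodic components of $P'$ are Gibbs measures \cite{Preston}, so one of them has
$\E(M_0)\ne0$. As $\theta_3^\star=0$, a common rotation of the marks preserves
the model. We use one that sends $\E(M_0)$ to the positive first axis.
\end{proof}

\end{document}
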